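\documentclass[conference,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ton}[1]{t_{#1}^{\mathsf{on}}}
\newcommand{\toff}[1]{t_{#1}^{\mathsf{off}}}
\newcommand{\qmax}[1]{q_{#1}^{\mathsf{max}}}
\newcommand{\ns}[1]{\bar{s}_{#1}}
\newcommand{\mbar}[1]{\bar{m}_{#1}}
\newcommand{\Dhat}{\hat{D}_{1,n}}
\newcommand{\jc}[1]{\jmath_{#1}^{\mathsf{c}}}
\newcommand{\jq}[1]{\jmath_{#1}^{\mathsf{q}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1.}\hspace{1ex}}

\title{A short proof of the buffer and delay formulas \\
  for service chains with a common switching period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A virtual network function can track a constant load by switching one
  machine on and off periodically, at the price of some queueing.
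  Millnert, Eker and Bini computed the buffer sizes and the end-to-end
  delay of a fluid chain of such functions, fed at a constant rate and
  sharing one switching period. Their derivation splits into four cases,
  with subcases, and goes through them once for the buffers and once for
  the delay. We obtain both formulas from one identity and one
  reflection, with no case distinction on the machine speeds. The
  argument also shows that, within this switching scheme and for a given
  period, a single choice of on-times minimizes every buffer and the
  end-to-end delay together.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When network functions such as firewalls or transcoders run on virtual
machines, their capacity is bought one machine at a time. The load is
seldom a whole multiple of the speed of a machine. An operator who does
not want to pay for the unused fraction can run the last machine only part
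of the time and hold the excess requests in a queue. In a chain of
functions these queues interact, since the output of one function is the
input of the next.

Millnert, Eker and Bini~\cite{MEB16} solved the resulting design problem
for a constant input and a switching period $T$ common to all functions.
Their main result is that, for suitable on-times, the $i$-th buffer has
size $T\alpha_i$ and the worst end-to-end (E2E) delay is
$T\sum_i\delta_i$, with explicit constants $\alpha_i$ and $\delta_i$
\cite[Lemmas~1 and~2]{MEB16}. The cheapest period then follows by
elementary calculus.

We attach to each function a tent-shaped curve and compare the tents of
two neighbours. Their distance gives the buffer, and the apex of their
minimum gives the on-time and the delay. In the model of~\cite{MEB16}
(fluid service, constant input, common period), this note contributes
\begin{itemize}
\item one expression for the on-times and one for $\delta_i$, each
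  covering the four cases of~\cite{MEB16},
\item a short, self-contained proof of the buffer and delay formulas,
\item matching lower bounds over all on-times, for the delay as well as
  for the buffers.
\end{itemize}

\subsection*{Related works}

The model, the constants and the search for the best period are due to
Millnert, Eker and Bini~\cite{MEB16}, who continued the study of such
chains in~\cite{MEB17a,MEB17b}. The proof in~\cite{MEB16} is the only one
we know of, and it is our point of comparison. It tabulates the sign of
the queue's derivative under four orderings of the service rates, and
chooses an on-time and locates the peaks of the queue for each ordering.
It then substitutes these values, ordering by ordering, into a recursion
for the delay. The on-times are chosen there to keep the buffers small,
and the delay is not claimed to be minimal.

Describing a flow by the most it can carry in a window of given length is
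the basic device of network calculus~\cite{Cru91,LeB01}. Our tents are
envelopes of this kind, with the mean rate subtracted. We also work with
the total backlog up to a stage in place of the individual queues. This
quantity appears in the delay analysis of~\cite{MEB16}, and it is the
analogue of echelon stock in inventory theory~\cite{CS60}.

A related question, the size of a tank between two periodically operated
units, has long been studied in process engineering; see Karimi and
Reklaitis~\cite{KR83} and Hasebe~\cite{Has84}. No result from that
literature is used here.

\section{Problem formulation}
\label{sec:model}

We recall the model of~\cite{MEB16}. As in that analysis, we consider the
periodic regime, so time ranges over $\mathbb{R}$.
Section~\ref{sec:startup} shows that starting from empty queues changes
nothing.

\subsection{Input model}

Requests form a fluid that arrives at a constant rate $r>0$, with
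cumulative arrivals $S_0(t)=rt$. They visit the functions
$F_1,\dots,F_n$ in this order, and must leave within a deadline
$D^{\mathsf{max}}>0$.

\subsection{Service model}

A machine of $F_i$ has speed $\ns{i}>0$, and $S_i(t)$ denotes the
cumulative output of $F_i$. The queue at $F_i$ and the buffer it needs are
\[
  q_i(t)=S_{i-1}(t)-S_i(t),\qquad \qmax{i}=\max_t q_i(t).
\]
The worst E2E delay is
\[
  \Dhat=\max_t\,\inf\{\tau\ge0: S_0(t-\tau)\le S_n(t)\}.
\]

\subsection{Cost model}

Per unit of time, a machine of $F_i$ costs $\jc{i}>0$ and a unit of buffer
costs $\jq{i}>0$. Switching a machine off and on again takes a time
$\Delta_i>0$, during which it is paid for but does no work.

\subsection{Problem definition}

The task is to minimize the average cost subject to
$\Dhat\le D^{\mathsf{max}}$. Throughout, the minimization is over the
periodic schedules defined next.

\section{Machine switching scheme}
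\label{sec:switch}

Write $r/\ns{i}=\mbar{i}+\rho_i$, with $\mbar{i}$ an integer and
$0\le\rho_i<1$. Function $F_i$ runs $\mbar{i}$ machines permanently. One
extra machine works from $\ton{i}$ to $\toff{i}=\ton{i}+T\rho_i$, and this
repeats with period $T>0$. We call the points of $\ton{i}+T\mathbb{Z}$
\emph{on-times} and those of $\toff{i}+T\mathbb{Z}$ \emph{off-times}. Put
\[
  u_i=\ns{i}\rho_i,\qquad v_i=\ns{i}(1-\rho_i).
\]
Then $S_i$ is continuous, with slope $r+v_i$ while the extra machine is on
and slope $r-u_i$ while it is off. Surplus and deficit cancel over a
period, because
\begin{equation}
  \rho_iv_i=(1-\rho_i)u_i.
  \label{eq:balance}
\end{equation}
The input is treated as a function $F_0$ with $\ns{0}=r$, $\rho_0=u_0=0$,
$v_0=r$ and $\ton{0}=\toff{0}=0$.

The slopes determine $S_i$ once $\ton{i}$ and an additive constant are
given. A \emph{schedule} of period $T$ is a choice of these two numbers
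for $i=1,\dots,n$ such that all queues are non-negative at all times.

If $T<\overline{T}_i:=\Delta_i/(1-\rho_i)$, the pause of the extra machine
is too short for switching, and it stays powered but idle. The cost
assigned to a schedule in~\cite{MEB16} is accordingly
\begin{equation}
  J^{\mathsf{lb}}+\sum_{i=1}^n\Big(\jq{i}\qmax{i}
  +\jc{i}\min\Big\{1-\rho_i,\frac{\Delta_i}{T}\Big\}\Big),
  \label{eq:cost}
\end{equation}
where $J^{\mathsf{lb}}=\sum_{i=1}^n\jc{i}r/\ns{i}$.

\section{Design of the common period}
\label{sec:periodic}

For $i=1,\dots,n$ let $u_i^*=\min\{u_{i-1},u_i\}$ and
$v_i^*=\min\{v_{i-1},v_i\}>0$, and define
\[
  p_i=\frac{u_i^*}{u_i^*+v_i^*},\qquad
  \delta_i=\frac{\rho_iv_i-p_iv_i^*}{r},
\]
\begin{align*}
  \alpha_i=\max\big\{&\rho_i(v_i-v_{i-1}),\ (1-\rho_i)(u_i-u_{i-1}),\\
  &\rho_{i-1}(v_{i-1}-v_i),\ (1-\rho_{i-1})(u_{i-1}-u_i)\big\}.
\end{align*}
These constants depend only on $r$, $\ns{i-1}$ and $\ns{i}$.

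\begin{theorem}
  \label{thm:main}
  For a constant input rate $r$, every schedule of period $T$ satisfies
  \[
    \qmax{i}\ge T\alpha_i\quad(1\le i\le n),\qquad
    \Dhat\ge T\sum_{i=1}^n\delta_i.
  \]
  All these bounds hold with equality for the schedule given by
  \begin{equation}
    \toff{i}=\ton{i-1}+Tp_i,\quad \min_t q_i(t)=0\quad(1\le i\le n).
    \label{eq:schedule}
  \end{equation}
\end{theorem}

The equalities are Lemmas~1 and~2 of~\cite{MEB16}. The schedule and the
constants are matched with that paper at the end of this section. We first
use the theorem to choose the period, and prove it after an example.

Suppose that some $\rho_i$ is positive, since otherwise nothing needs to
be switched. All $\alpha_i$ and $\delta_i$ are non-negative, and both are
positive at the first index with $\rho_i>0$. Hence
\[
  a=\sum_{i=1}^n\jq{i}\alpha_i,\qquad
  c=\frac{D^{\mathsf{max}}}{\sum_{i=1}^n\delta_i}
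\]
are positive and finite. By Theorem~\ref{thm:main}, some schedule of
period $T$ meets the deadline if and only if $T\le c$. In that case
\eqref{eq:schedule} is a cheapest one, with cost
\[
  J(T)=J^{\mathsf{lb}}+aT
  +\sum_{i=1}^n\jc{i}\min\Big\{1-\rho_i,\frac{\Delta_i}{T}\Big\}.
\]
The limit $J(0)$ is the cost of leaving every extra machine on, with no
buffers.

The remaining step is that of~\cite{MEB16}. Let $c_1<c_2<\cdots$ list the
points $0$, $c$ and all $\overline{T}_i<c$. On $(c_k,c_{k+1})$ we have
$J(T)=aT+b_k/T+\mathrm{const}$, where
$b_k=\sum_{i:\overline{T}_i\le c_k}\jc{i}\Delta_i$. As $J$ is continuous
on $[0,c]$, it attains its minimum at some $c_k$ or at a stationary point
$\sqrt{b_k/a}\in(c_k,c_{k+1})$.

\step{Example}
Take the data of~\cite{MEB16}: $r=17$, $D^{\mathsf{max}}=0.02$,
$\ns{1}=\jc{1}=6$, $\ns{2}=\jc{2}=8$, $\jq{i}=0.5$ and $\Delta_i=0.01$.
Then $(u_1,v_1)=(5,1)$ and $(u_2,v_2)=(1,7)$, so $p_1=0$, $p_2=1/2$ and
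\[
  \alpha_1=r\delta_1=\tfrac56,\qquad \alpha_2=\tfrac34,\qquad
  r\delta_2=\tfrac38.
\]
This gives $a\approx0.792$ and $c\approx0.281$. No stationary point lies
in its interval, and the best period is $c$, with cost about $34.7$. These
are the values reported in~\cite{MEB16}.

\medskip
We turn to the proof. Replacing $S_i(t)$ by $S_i(Tt)/T$ preserves all
rates, makes the period $1$, and divides queues and delays by $T$. So we
may take $T=1$.

Define the \emph{lag} $L_i(t)=rt-S_i(t)$. It falls at rate $v_i$ while the
extra machine is on, and rises at rate $u_i$ while it is off. By
\eqref{eq:balance} it is periodic. Its maximum is at $\ton{i}$, its
minimum is at $\toff{i}$, and they differ by $\rho_iv_i$. Moreover,
\[
  L_0=0,\qquad q_i=L_i-L_{i-1},\qquad r\Dhat=\max L_n.
\]
Define also the \emph{tent}
\[
  w_i(x)=\min\{v_ix,\ u_i(1-x)\},\qquad 0\le x\le1,
\]
extended to $\mathbb{R}$ with period $1$. Its apex is at $x=\rho_i$.

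\begin{lemma}
  \label{lem:drop}
  For all real $t$ and $x$,
  \[
    L_i(t)-L_i(t+x)\le w_i(x),
  \]
  with equality if $t$ is an on-time or $t+x$ is an off-time of $F_i$.
\end{lemma}

\begin{proof}
  By periodicity, let $0\le x\le1$. The drop over $[t,t+x]$ is at most
  $v_ix$. It is regained over $[t+x,t+1]$, so it is also at most
  $u_i(1-x)$. If $t$ is an on-time or $t+x$ is an off-time, then the extra
  machine is on throughout the first interval or off throughout the
  second, so one of the two bounds is attained.
\end{proof}

\begin{lemma}
  \label{lem:distance}
  $\alpha_i=\max_x|w_i(x)-w_{i-1}(x)|$.
\end{lemma}

\begin{proof}
  The difference $w_i-w_{i-1}$ vanishes at $0$ and $1$. It is convex on
  $[0,\rho_i]$ and on $[\rho_i,1]$, being linear minus concave. So its
  maximum is $0$ or its value at $\rho_i$. By \eqref{eq:balance}, that
  value is the larger of the first two terms of $\alpha_i$. Exchanging $i$
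  and $i-1$ gives the other two terms. The value $0$ is redundant, since
  the first and third terms cannot both be negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Given $S_{i-1}$, choosing the on-time and the additive constant of $S_i$
  amounts to choosing
  \[
    \theta_i=\toff{i}-\ton{i-1},\qquad g_i=\max L_{i-1}-\min L_i.
  \]
  Since $\max L_i=\max L_{i-1}+\rho_iv_i-g_i$, we have
  \begin{equation}
    r\Dhat=\sum_{i=1}^n(\rho_iv_i-g_i).
    \label{eq:delay}
  \end{equation}
  Fix $i$ and write $q(x)=q_i(\ton{i-1}+x)$. Apply the equality in
  Lemma~\ref{lem:drop} to $L_{i-1}$ from its on-time, and to $L_i$ up to
  its off-time. This gives
  \begin{equation}
    q(x)=w_{i-1}(x)+w_i(\theta_i-x)-g_i.
    \label{eq:key}
  \end{equation}
  Let $w=\min\{w_{i-1},w_i\}$. On $[0,1]$ we have
  $w(x)=\min\{v_i^*x,\ u_i^*(1-x)\}$, so $w$ is again a tent, with apex at
  $p_i$ and height $p_iv_i^*$.

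  \step{Lower bounds}
  In any schedule $q(0)\ge0$ and $q(\theta_i)\ge0$. By \eqref{eq:key},
  this means $g_i\le w(\theta_i)$. Hence $g_i\le p_iv_i^*$, and
  \eqref{eq:delay} gives the delay bound. Next, Lemma~\ref{lem:drop}
  applied to both terms of $q_i=L_i-L_{i-1}$ gives
  \begin{align*}
    q(x)-q(0)&\ge w_{i-1}(x)-w_i(x),\\
    q(\theta_i-x)-q(\theta_i)&\ge w_i(x)-w_{i-1}(x).
  \end{align*}
  As $q\ge0$, Lemma~\ref{lem:distance} yields $\qmax{i}\ge\alpha_i$.

  \step{Equality}
  Choose $\theta_i=p_i$ and $g_i=w(p_i)$ for every $i$. Then
  \eqref{eq:delay} gives $\Dhat=\sum_i\delta_i$, and it remains to show
  that $0\le q\le\alpha_i$.

  Let $I$ be either of the intervals $[0,p_i]$ and $[p_i,1]$. For
  $x\in I$, let $x'$ be the reflection of $x$ in the midpoint of $I$, so
  that $x'\equiv p_i-x\pmod 1$. On $I$ the tent $w$ is linear, with end
  values $0$ and $g_i$. Thus $w(x)+w(x')=g_i$, and \eqref{eq:key} becomes
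  \[
    q(x)=\big[w_{i-1}(x)-w(x)\big]+\big[w_i(x')-w(x')\big].
  \]
  Each bracket lies in $[0,\alpha_i]$, by Lemma~\ref{lem:distance}. One of
  them vanishes on all of $I$. Indeed, on $I$ the tent $w$ equals one of
  the linear functions in the definition of some $w_j$, with
  $j\in\{i-1,i\}$, so $w\le w_j\le w$ there. Hence $0\le q\le\alpha_i$.

  Finally, $\min\{q(0),q(p_i)\}=w(p_i)-g_i=0$, so the schedule just
  constructed is \eqref{eq:schedule}.
\end{proof}

Corollary~1 of~\cite{MEB16} follows with an explicit constant.

\begin{corollary}
  Under the schedule \eqref{eq:schedule}, for every input rate $r$ we have
  $\qmax{1}\le T\ns{1}/4$, and
  $\qmax{i}\le T\max\{\ns{i-1},\ns{i}\}/4$ for $i\ge2$.
\end{corollary}

\begin{proof}
  Use Lemma~\ref{lem:distance}, with $w_0=0$ and
  $0\le w_j\le\ns{j}\rho_j(1-\rho_j)\le\ns{j}/4$.
\end{proof}

\step{Recovering the four cases}
The cases of~\cite{MEB16} are the four possible values of the pair
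$(u_i^*,v_i^*)$. The offset $(\ton{i}-\ton{i-1})/T$ of
\eqref{eq:schedule} is $e_i=p_i-\rho_i$. Table~\ref{tab:cases} evaluates
$e_i$ and $\delta_i$ for comparison only; the proof does not use it.

\begin{table}[ht]
  \centering
  \footnotesize
  \setlength{\tabcolsep}{3pt}
  \renewcommand{\arraystretch}{1.8}
  \begin{tabular}{c|c|c|c}
    \hline\hline
    Case & $(u_i^*,v_i^*)$ & $e_i$ & $r\delta_i$\\
    \hline
    (1a) & $(u_i,v_{i-1})$
      & $\frac{\rho_i(v_i-v_{i-1})}{u_i+v_{i-1}}$ & $u_ie_i$\\
    (1b) & $(u_i,v_i)$ & $0$ & $0$\\
    (2a) & $(u_{i-1},v_{i-1})$ & $\rho_{i-1}-\rho_i$
      & $\rho_iv_i-\rho_{i-1}v_{i-1}$\\
    (2b) & $(u_{i-1},v_i)$
      & $-\frac{(1-\rho_i)(u_i-u_{i-1})}{u_{i-1}+v_i}$ & $-v_ie_i$\\
    \hline\hline
  \end{tabular}
  \caption{Offsets and delay constants in the cases of~\cite{MEB16}.}
  \label{tab:cases}
\end{table}

The entries agree with~\cite{MEB16}, where both subcases of (2a) simplify
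to the value shown, apart from one sign misprint. In Case~(2b) of that
paper, $\mbar{i-1}\ns{i-1}-\mbar{i}\ns{i}$ is rewritten as $u_i+u_{i-1}$,
although it equals $u_i-u_{i-1}$. The plus sign is carried into the offset
and the delay constant of that case. The statements of its two lemmas are
unaffected.

\section{Start-up from empty queues}
\label{sec:startup}

Fix any on-times, and let $(S_i,q_i)$ be the schedule with these on-times
and $\min q_i=0$. Now start the chain empty at time $0$, and let $F_i$
serve as fast as it can, with the slope of $S_i$ as its capacity. Denote
the resulting outputs and queues by $\tilde S_i$ and $\tilde q_i$. The
standard backlog formula for a server of variable capacity~\cite{LeB01}
reads
\[
  \tilde q_i(t)=\max_{0\le y\le t}
  \big\{\tilde S_{i-1}(t)-\tilde S_{i-1}(y)-S_i(t)+S_i(y)\big\}.
\]
The increments of $\tilde S_{i-1}$ are at most those of $S_{i-1}$. So the
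expression in braces is at most $q_i(t)-q_i(y)$, and $\tilde q_i\le q_i$.

Suppose that the increments of $\tilde S_{i-1}$ and $S_{i-1}$ agree after
time $(i-1)T$, as they do for $i=1$. Taking for $y$ a zero of $q_i$ in
$[(i-1)T,iT]$ shows that $\tilde q_i=q_i$ after time $iT$. The increments
of $\tilde S_i$ and $S_i$ then agree too. By induction, all queues follow
the periodic schedule from time $nT$ on.

The E2E delay at time $t$ is $\sum_i\tilde q_i(t)/r$. Therefore the
largest queues and the largest delay over $t\ge0$ are exactly those of the
periodic regime, and Theorem~\ref{thm:main} applies to them.

\section{Summary}
\label{sec:summary}

For a fluid chain with constant input and a common switching period, each
queue is the sum of a tent and a reflected tent, less a constant. Timing
each function by the apex of the minimum of the two tents gives the buffer
and delay formulas of~\cite{MEB16}, and no other choice of on-times
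improves any of these quantities. Unequal periods, time-varying inputs and
other switching policies are outside the scope of this result.

\end{document}
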